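\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{On the Optimal Regret and the Speed of Monopoly\\ in Cultural Markets with Social Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a trial-offer market with a linear popularity signal, ranking the products by quality is known to give the best product a monopoly. The resulting sales are optimal up to $o(T)$ over $T$ participants.

We determine how fast any ranking policy can reach this monopoly and how many sales must be lost on the way. The market is fixed, has a unique best product, and has positive appeals, qualities and visibilities. For an explicit $\rho\in(0,1)$, the other products almost surely keep a market share of order at least $T^{\rho-1}$ under every policy. A simple policy attains this order without knowing the qualities. For known parameters, we find the minimal expected regret up to a factor $1+o(1)$. Its order is $T^\rho$, $T^\rho\log T$ or $T^{1-A_1(1/\rho-1)}$, according as the appeal $A_1$ of the best product is above, at or below $\rho$. The quality ranking is worse by a power of $T$, unless all positions below the first are equally visible.
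\end{abstract}

\section{Introduction}

A platform that displays sales counts turns every purchase into an advertisement. The order in which it lists its products therefore affects later customers as well as the current one. The \textsc{MusicLab} experiment of Salganik, Dodds and Watts \cite{SDW} showed how strong this feedback can be. Krumme et al.\ \cite{Krumme} fitted it with a trial-offer model, in which position and popularity determine what is tried and quality determines what is bought.

Van Hentenryck, Abeliuk, Berbeglia and Berbeglia \cite{VABB} proved that, in this model, the \emph{quality ranking} leads almost surely to a monopoly for the best product. They deduced that it is asymptotically optimal. Abeliuk et al.\ \cite{IJCAI} later obtained the same conclusions for the myopic \emph{performance ranking} of \cite{PLOS}. Further work treats nonlinear signals under static rankings \cite{Maldonado} and heterogeneous customers \cite{Segm,Zhu}. The monopoly theorems say that the regret, the expected shortfall from offering only the best product, is $o(T)$. They do not separate one policy from another, and they leave the dynamic program of \cite{VABB} undetermined beyond its linear term.

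This paper finds the next term. Let the qualities be $q_1>q_2\ge\dots\ge q_n>0$, let the visibilities be $v_1\ge\dots\ge v_n>0$, and let the appeals $A_i$ be positive. Put
\begin{equation}\label{eq:rho}
\rho=\frac1{q_1v_1}\,\max_{1\le l<n}\ \frac{v_n+v_{n-1}+\dots+v_{n-l+1}}{1/q_2+1/q_3+\dots+1/q_{l+1}} .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that the least regret over all adaptive policies is asymptotic to a positive constant times
\begin{equation}\label{eq:rate}
r_\rho(T)=\begin{cases}T^\rho& A_1>\rho,\\ T^\rho\log T& A_1=\rho,\\ T^{1-A_1(1/\rho-1)}&A_1<\rho.\end{cases}
\end{equation}
We give a variational formula for the constant. It has a closed form when $A_1\ge\rho$ and the maximizer in \eqref{eq:rho} is unique. A sorting rule, the \emph{balanced ranking}, always attains the optimal order, and under these two conditions it attains the constant too.

We also sharpen the monopoly theorem along sample paths. No policy makes the share of the inferior products decay faster than $T^{\rho-1}$ (Theorem~\ref{thm:speed}). This order is attained almost surely by the balanced ranking, by the performance ranking, and by a rule that knows no parameter of the market except the order of the positions (Theorems~\ref{thm:speed} and~\ref{thm:others}). The quality ranking has the exponent $q_2v_2/(q_1v_1)$ in place of $\rho$, which is larger whenever $v_2>v_n$. Its weakness is that it gives the second position to the product most able to take customers from the best one.

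Several of our tools are classical. Under a fixed ranking the market is a diagonal P\'olya urn. Its power laws and Gamma limits follow from the embedding of Athreya and Karlin \cite{AK}; see Janson \cite{Janson}. Jiang et al.\ \cite{Jiang} showed that the fitter of two colours can take a heavy-tailed time to prevail, and this effect is behind the last case of \eqref{eq:rate}. The ratio in \eqref{eq:rho} and the idea of equalizing the inferior products have a deterministic counterpart in the level algorithm for uniform machines \cite{HLS}. Our drift estimate is in the spirit of max-weight scheduling \cite{TE}. What is new here is the optimization over all policies.

Regret under popularity feedback has also been studied in other models. In \cite{SBJ} the platform offers a single arm and can thus withhold a bad one. In \cite{Tenn} the effect of popularity saturates, and a quality-based ranker stays within a constant of the optimum. In the present model every product stays on display and popularity never saturates.

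Section~\ref{sec:model} recalls the model and Section~\ref{sec:policies} defines the policies. Section~\ref{sec:results} states the results, Section~\ref{sec:numbers} evaluates them on an instance, and Section~\ref{sec:disc} discusses their scope. The proofs follow the references.

\section{Trial-Offer Markets}\label{sec:model}

We use the model of \cite{VABB}. There are $n\ge2$ products and $n$ positions. Product $i$ has appeal $A_i>0$ and quality $q_i$, and position $p$ has visibility $v_p$. Throughout the paper,
\[
1\ge q_1>q_2\ge\dots\ge q_n>0,\qquad v_1\ge\dots\ge v_n>0 .
\]
These parameters stay fixed as $T\to\infty$, and constants may depend on them. We call the products in $J=\{2,\dots,n\}$ the \emph{rivals} and write $\Delta_j=q_1-q_j$.

\paragraph{The Dynamic Market}
Let $d_i$ count the past purchases of product $i$, starting from $0$, and let $a_i=A_i+d_i$. At each step the firm displays a ranking $\sigma$, with product $i$ in position $\sigma_i$. A participant tries product $i$ with probability
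\[
\frac{v_{\sigma_i}a_i}{\sum_j v_{\sigma_j}a_j}
\]
and then buys it with probability $q_i$. A \emph{policy} may use the history, the parameters, the horizon and private randomization. We write $d_{i,T}$ for the value of $d_i$ after $T$ steps.

\paragraph{Loss and Regret}
Define the \emph{loss} and the \emph{regret} by
\[
L_T=\sum_{j\in J}\frac{\Delta_j}{q_j}\,d_{j,T},\qquad R_T=q_1T-\E\sum_i d_{i,T}.
\]
Let $R_T^*$ be the least regret of any policy. Then $q_1T-R_T^*$ is the value of the dynamic program in \cite[Section 2]{VABB}.

Put $Z_T=\sum_i d_{i,T}/q_i$. Under every policy, $Z_T-T$ is a martingale with increments bounded by $1/q_n$. Since $L_T=q_1Z_T-\sum_id_{i,T}$, we have $R_T=\E L_T$. By Azuma's inequality,
\begin{equation}\label{eq:azuma}
\cE_T=\{|Z_T-T|\le T^{2/3}\}\quad\text{satisfies}\quad \Pr(\cE_T^c)\le2\exp(-q_n^2T^{1/3}/2).
\end{equation}
Almost surely, then, $\cE_T$ holds for all large $T$, and the market share of the rivals eventually lies between two constant multiples of $L_T/T$. The loss thus measures both inefficiency and distance from monopoly.

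\section{Ranking Policies}\label{sec:policies}

For $1\le l<n$, let
\[
V_l=v_n+\dots+v_{n-l+1},\qquad H_l=\frac1{q_2}+\dots+\frac1{q_{l+1}},\qquad \gamma=\max_l\frac{V_l}{H_l},
\]
so that $\rho=\gamma/(q_1v_1)$. Let $k$ be the largest maximizer, and put $S=\{2,\dots,k+1\}$. The weights $\omega_j=1/(q_jH_k)$, $j\in S$, sum to one. The market is \emph{generic} if $k$ is the only maximizer. This fails only on a set of parameters of measure zero.

Since $V_l\le lv_2$ and $H_l\ge l/q_2$,
\begin{equation}\label{eq:rhoQ}
0<\rho\le\rho_Q:=\frac{q_2v_2}{q_1v_1}<1 .
\end{equation}
If $v_2>v_n$, then $V_l<lv_2$ for every $l$, and so $\rho<\rho_Q$. If $v_2=v_n$, then $l=1$ shows that $\rho=\rho_Q$.

We compare four policies. Each breaks ties by a fixed rule.
\begin{itemize}
\item The \emph{quality ranking} \textsc{Q-rank} \cite{VABB} uses $\sigma_i=i$.
\item The \emph{performance ranking} \textsc{P-rank} \cite{PLOS} maximizes the probability of a purchase at the current step.
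\item The \emph{balanced ranking} \textsc{B-rank} puts product 1 first, the products of $S$ in the last $k$ positions, and the other rivals in between. Within each of the two blocks of rivals, a product with larger $\Delta_ja_j$ is placed lower.
\item The \emph{empirical ranking} \textsc{E-rank} puts first the product with the most purchases per trial, with $0/0=0$. It lists the others from the least purchased to the most purchased.
\end{itemize}

\begin{example}\label{ex}
Take $v=(0.7,0.2,0.01)$ and $q=(0.8,0.5,0.1)$, as in \cite[Example 3.1]{VABB}. On the time scale of the next section, a product grows exponentially at a rate equal to its quality times its visibility. Under \textsc{Q-rank} the rivals grow at rates $0.1$ and $0.001$. Exchanging them gives rates $0.005$ and $0.02$. \textsc{B-rank} alternates between these two lists, and both rivals grow at rate $\gamma=0.21/12=0.0175$.
\end{example}

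\section{The Properties of Optimal Rankings}\label{sec:results}

\paragraph{Exposure}
We first place all policies on one probability space. Let $W_i$ be Gamma variables with shape $A_i$ and scale $1$, and let $\Pi_i$ be unit Poisson processes, all independent. Put
\[
D_i(s)=\Pi_i\big(W_i(e^{q_is}-1)\big),\qquad\text{so that}\quad e^{-q_is}D_i(s)\to W_i\ \text{ a.s.}
\]
This is Kendall's representation of a linear birth process \cite{Kendall}. Let $P$ be the convex hull of the vectors $v_\sigma=(v_{\sigma_1},\dots,v_{\sigma_n})$, and let $\cC=\{tx:t\ge0,\ x\in P\}$. A \emph{control} is a piecewise constant process $x(t)\in P$ determined by the trials and purchases before time $t$ and by private randomization. Its \emph{exposure} is $\theta(t)=\int_0^tx(s)\,ds\in\cC$.

\begin{lemma}\label{lem:embed}
Every policy can be realized by a control, with the $T$-th trial at a time $\tau_T$, in such a way that $d_i(t)=D_i(\theta_i(t))$ and $d_{i,T}=d_i(\tau_T)$. Conversely, the sequence of trials and purchases produced by a control has the same law as that of some randomized policy.
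\end{lemma}

All almost sure statements below refer to this realization.

\paragraph{The Growth of the Rivals}
The products of $S$ together always receive visibility at least $V_k$, so they cannot all grow at rates below $\gamma$. The next lemma shows that the rate $\gamma$ is attainable. Let
\[
\Phi(t)=\sum_{j\in J}\frac{\Delta_j}{q_j}\,a_j(t),\qquad \Lambda=H_k\prod_{j\in S}(\Delta_jW_j)^{\omega_j}.
\]

\begin{lemma}\label{lem:growth}
(a) Under \textsc{B-rank}, $e^{-\gamma t}\Phi(t)$ is bounded in $L^2$ and converges almost surely to a limit $\Phi_\infty$. If the market is generic, $\Phi_\infty=\Lambda$.

(b) There is $x^*\in P$ with $x_1^*=v_1$, with $q_jx_j^*=\gamma$ for $j\in S$, and with $q_jx^*_j<\gamma$ for $j\in J\setminus S$.
\end{lemma}

\paragraph{From Exposure to Loss}
The expected loss may be dominated by rare histories in which the best product starts very late, that is, in which $W_1$ is small. We therefore let $W_1$ vary with $T$. Put $m_T(w)=(q_1T/w)^\rho$. For $z\in[0,\infty)$, a \emph{$z$-sequence} is a bounded sequence $w_T>0$ such that $z_T:=m_T(w_T)/T\to z$. Constant sequences are $0$-sequences.

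For $r\ge0$, let $\psi(r)\in(0,1]$ be the root of $\psi^{1/\rho}+r\psi=1$. For $y\in[0,\infty)^J$ write $|y|=\sum_jy_j$ and $\Delta\cdot y=\sum_j\Delta_jy_j$. Define
\begin{equation}\label{eq:g}
\begin{gathered}
y_j(\theta)=\frac{W_j}{q_j}\,e^{q_j\theta_j-\rho q_1\theta_1}\quad(j\in J),\qquad \phi(z,y)=\psi(z|y|)\,\Delta\cdot y,\\
g(z)=\inf_{\theta\in\cC}\phi(z,y(\theta)),\qquad G(z)=\E\, g(z).
\end{gathered}
\end{equation}
These quantities do not involve $W_1$.

\begin{lemma}\label{lem:g}
The function $g$ is positive and continuous on $[0,\infty)$. It satisfies $g(0)\ge\Lambda$ and $g(z)\le\min\{\sum_{j\in J}W_j/q_j,\,1/z\}$.
\end{lemma}

\begin{lemma}\label{lem:loss}
Fix all the randomness other than $W_1$, with $W_j>0$ for $j\in J$ and $\Pi_i(u)/u\to1$ for all $i$. Let $(w_T)$ be a $z$-sequence, and for each $T$ run any control with $W_1=w_T$. As $T\to\infty$ through the values for which $\cE_T$ holds,
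\[
L_T=(1+o(1))\,m_T(w_T)\,\phi\big(z_T,y(\theta(\tau_T))\big).
\]
\end{lemma}

\paragraph{The Speed of Monopoly}
Constant sequences already give the best possible form of the monopoly theorem.

\begin{theorem}[Fastest Monopoly]\label{thm:speed}
Under every policy, almost surely,
\[
\liminf_{T\to\infty}\frac{L_T}{T^\rho}\ \ge\ \Big(\frac{q_1}{W_1}\Big)^{\rho}\Lambda\ >0 .
\]
Under \textsc{B-rank}, $L_T/T^\rho$ converges almost surely to a finite limit. If the market is generic, the limit equals this lower bound.
\end{theorem}

\paragraph{The Value of the Dynamic Market}
To pass to expectations, define for a function $f\ge0$ on $[0,\infty)$
\[
K[f]=\frac1{\Gamma(A_1)}\times\begin{cases}
q_1^\rho\,\Gamma(A_1-\rho)\,f(0)&A_1>\rho,\\[2pt]
q_1^\rho\,(1/\rho-1)\,f(0)&A_1=\rho,\\[2pt]
q_1^{A_1}\rho^{-1}\int_0^\infty f(z)\,z^{-A_1/\rho}\,dz&A_1<\rho.
\end{cases}
\]

\begin{lemma}\label{lem:transfer}
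Let a control be given for each horizon $T$.

(a) We have $\liminf R_T/r_\rho(T)\ge K[G]$.

(b) Suppose that $L_T\le\Psi(\theta_1(\tau_T))$ for all $T$, where $\Psi$ is a nondecreasing process independent of $(W_1,\Pi_1)$ and $\E\Psi(s)^2=O(e^{2\rho q_1s})$. Let $h\ge0$ be a measurable random function that does not involve $W_1$. Suppose that, for every $z$-sequence, setting $W_1=w_T$ gives
\[
\limsup_{T\to\infty} L_T\mathbf 1_{\cE_T}/m_T(w_T)\le h(z)\quad\text{a.s.}
\]
Then $\limsup R_T/r_\rho(T)\le K[\E h]$.
\end{lemma}

The infimum in \eqref{eq:g} is the choice of a firm that knows all the $W_i$ in advance. The main theorem says that, to leading order, such foresight does not reduce the regret.

\begin{theorem}[Optimal Regret]\label{thm:main}
In every market of Section~\ref{sec:model}, $0<K[G]<\infty$ and
\[
R_T^*=(1+o(1))\,K[G]\;r_\rho(T).
\]
The regret of \textsc{B-rank} is $O(R_T^*)$. If the market is generic, then
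\[
G(0)=H_k\prod_{j\in S}\Delta_j^{\omega_j}\,\frac{\Gamma(A_j+\omega_j)}{\Gamma(A_j)} .
\]
If the market is generic and $A_1\ge\rho$, the regret of \textsc{B-rank} is $(1+o(1))R_T^*$.
\end{theorem}

\paragraph{The Other Rankings}
Along sample paths, the optimal exponent requires neither planning nor knowledge of the qualities.

\begin{theorem}\label{thm:others}
Under \textsc{P-rank} and under \textsc{E-rank}, almost surely,
\[
0<\liminf L_T/T^\rho\le\limsup L_T/T^\rho<\infty .
\]
\end{theorem}

For comparison we record the rates of the quality ranking. The almost sure part is standard urn theory \cite{AK,Janson}.

\begin{theorem}\label{thm:Q}
Under \textsc{Q-rank}, $L_T/T^{\rho_Q}$ converges almost surely to a positive finite limit, and $R_T=\Theta(r_{\rho_Q}(T))$.
\end{theorem}

The power of $T$ in $r_\rho(T)$ is $\max\{\rho,\,1-A_1(1/\rho-1)\}$, which is strictly increasing in $\rho$. The comparison of $\rho$ and $\rho_Q$ following \eqref{eq:rhoQ} therefore gives the next statement.

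\begin{corollary}
The regret of \textsc{Q-rank} is $O(R_T^*)$ if and only if $v_2=v_n$. Otherwise it exceeds $T^\varepsilon R_T^*$ for some $\varepsilon>0$ and all large $T$.
\end{corollary}

\section{A Numerical Illustration}\label{sec:numbers}

The market of Example~\ref{ex} is generic, with $\rho=1/32$ and $\rho_Q=5/28$. The table lists the orders given by the theorems; no simulation is involved. The value $A_1=0.01$ is the one used in \cite{VABB}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
& Share of the rivals (a.s.) & Regret, $A_1=1$ & Regret, $A_1=0.01$\\
\hline
\textsc{Q-rank} & $T^{-23/28}$ & $T^{5/28}$ & $T^{0.954}$\\
\textsc{B-rank} (optimal) & $T^{-31/32}$ & $T^{1/32}$ & $T^{0.69}$\\
\hline
\end{tabular}
\end{center}

With the small appeal, the regret of the quality ranking is nearly linear, although the market converges almost surely to the right monopoly.

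\section{Discussion}\label{sec:disc}

Policies that reach the same monopoly can differ in regret by a power of the horizon. Three conclusions follow for this model.
\begin{itemize}
\item The best product belongs at the top of the list, and its most popular rivals belong at the bottom.
\item The performance ranking has the optimal almost sure exponent. When $v_2>v_n$, the quality ranking does not.
\item The appeals do not affect the optimal almost sure exponent. Once $A_1<\rho$, however, the appeal of the best product determines the exponent of the regret, and no policy can remove this effect.
\end{itemize}

The results are asymptotic and do not compare policies at a given horizon. For \textsc{P-rank} and \textsc{E-rank} we have proved only the almost sure order. Their expected regret remains open, as does the least expected regret when the qualities are unknown. When the market is not generic or $A_1<\rho$, the policies that we construct to approach the optimal constant are randomized and use the horizon.

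\newpage
\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Given the path of $D_i$ on $[0,s]$, the variable $W_i$ is Gamma with shape $A_i+D_i(s)$ and rate $e^{q_is}$. In its own filtration, $D_i$ therefore jumps at rate $q_i(A_i+D_i(s))$. Its jumps are the purchases of product $i$. Count the unsuccessful trials by $\Pi_i'\big((1-q_i)\int_0^s(A_i+D_i(u))\,du\big)$, where the $\Pi_i'$ are further independent unit Poisson processes. This gives $n$ independent Markov jump processes. In the $i$-th, trials occur at rate $A_i+D_i$, and their outcomes are independent Bernoulli variables with mean $q_i$.

Run the $i$-th process at speed $x_i(t)$. Since holding times are memoryless, product $i$ is tried at rate $x_i(t)a_i(t-)$. Since $v_nt\le\theta_i(t)\le v_1t$, every product is tried infinitely often and $\tau_T\to\infty$. Given that the next trial occurs at time $t$, it goes to product $i$ with probability $x_i(t)a_i/(x(t)\cdot a)$. A policy is thus realized by holding $x=v_\sigma$ between trials, where $\sigma$ is the ranking it selects.

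Conversely, given a control, the firm can privately simulate the time $t$ of the next trial, whose hazard rate is $x(t)\cdot a$. It writes $x(t)$ as a convex combination $\sum_\sigma\mu_\sigma v_\sigma$ and displays $\sigma$ with probability $\mu_\sigma(v_\sigma\cdot a)/(x(t)\cdot a)$. Product $i$ is then tried with probability $x_i(t)a_i/(x(t)\cdot a)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Given $I\in[0,\infty)^J$, form the ranking with the blocks of \textsc{B-rank} in which, within each block, a product with larger $I_j$ is placed lower. Let $x$ be its visibility vector. List the rivals from the bottom upwards as $j_1,\dots,j_{n-1}$, and set $I_{j_n}=0$. For any $u\in\mathbb R^J$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j\in J}(u_j-x_j)I_j=\sum_{l=1}^{n-1}e_l\,(I_{j_l}-I_{j_{l+1}}),\qquad e_l=u_{j_1}+\dots+u_{j_l}-V_l .
\end{equation}
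The differences $I_{j_l}-I_{j_{l+1}}$ are nonnegative for $l\ne k$. For $u_j=\gamma/q_j$ we have $e_l\ge\gamma H_l-V_l\ge0$ and $e_k=0$, so \eqref{eq:abel} is nonnegative.

(a) Take this $u$ and $I_j=\Delta_ja_j(t)$, and denote the value of \eqref{eq:abel} by $\beta(t)\ge0$. The process $\Phi$ jumps by $\Delta_j/q_j$ at rate $q_jx_ja_j$. Its drift is therefore
\[
\sum_{j\in J}x_jI_j=\gamma\Phi-\beta .
\]
All moments of $\Phi(t)$ are finite because $d_j(t)\le D_j(v_1t)$. Hence $e^{-\gamma t}\Phi(t)$ is a nonnegative supermartingale, it converges almost surely, and
\begin{equation}\label{eq:comp}
\E\int_0^\infty e^{-\gamma t}\beta(t)\,dt\le\Phi(0).
\end{equation}
The jumps are at most $1/q_n$, so the drift of $\Phi^2$ is at most $(2\Phi+1/q_n)\gamma\Phi$. Thus the derivative of $e^{-2\gamma t}\E\Phi(t)^2$ is at most $(\gamma/q_n)\Phi(0)e^{-\gamma t}$. This gives the $L^2$ bound.

In a generic market, $\gamma H_l-V_l\ge\delta$ for some $\delta>0$ and all $l\ne k$. Then
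\[
\beta\ge\delta\Big(\max_{S}I_j-\min_{S}I_j+\max_{J\setminus S}I_j\Big),
\]
where an empty maximum is $0$. By \eqref{eq:comp}, almost surely $e^{-\gamma t}\beta(t)\to0$ along some sequence of times tending to infinity. Recall that $\Phi=\sum_JI_j/q_j$. Along that sequence, $e^{-\gamma t}I_j$ therefore tends to $0$ for $j\notin S$ and to $\Phi_\infty/H_k$ for $j\in S$. On the other hand, $S$ always fills the last $k$ positions, so $\sum_S\omega_jq_j\theta_j(t)=V_kt/H_k=\gamma t$. Consequently
\[
\prod_{j\in S}\big(e^{-\gamma t}I_j\big)^{\omega_j}=\prod_{j\in S}\big(\Delta_ja_j(t)e^{-q_j\theta_j(t)}\big)^{\omega_j}\longrightarrow\frac{\Lambda}{H_k}.
\]
Hence $\Phi_\infty=\Lambda$.

(b) Since $k$ is the largest maximizer, $\gamma H_l-V_l>0$ for $l>k$. Keep $u_j=\gamma/q_j$ on $S$ and set $u_j=\gamma'/q_j$ on $J\setminus S$, with $\gamma'<\gamma$. If $\gamma'$ is close enough to $\gamma$, then for every $I$ we still have $e_k=0$ and $e_l\ge0$ for all $l$.

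Let $Q\subseteq P$ be the convex hull of the $v_\sigma$ that put product 1 first and $S$ in the last $k$ positions. By \eqref{eq:abel}, $\min_{x\in Q}\sum_J(x_j-u_j)I_j\le0$ for every $I\ge0$. The minimax theorem gives $x^*\in Q$ with $x_j^*\le u_j$ for all $j\in J$. Equality holds on $S$, because $\sum_Sx_j^*=V_k=\sum_Su_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
If $\theta=tx$ with $x\in P$, then $\sum_S\theta_j\ge V_kt$ and $\theta_1\le v_1t$. Hence
\[
\sum_{j\in S}\omega_j(q_j\theta_j-\rho q_1\theta_1)\ge\gamma t-\gamma t=0 .
\]
The weighted inequality of arithmetic and geometric means now gives
\[
\Delta\cdot y(\theta)\ge H_k\sum_{j\in S}\omega_j\Delta_jW_je^{q_j\theta_j-\rho q_1\theta_1}\ge\Lambda .
\]
As $\psi(0)=1$, this shows $g(0)\ge\Lambda>0$.

The function $\psi$ is continuous and decreasing, and $r\psi(r)=1-\psi(r)^{1/\rho}$ is increasing and less than $1$. Since $\Delta_2|y|\le\Delta\cdot y\le|y|$,
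\begin{equation}\label{eq:phi}
(\Delta\cdot y)\,\psi\big(z\,(\Delta\cdot y)/\Delta_2\big)\le\phi(z,y)\le\min\{\Delta\cdot y,\,1/z\}.
\end{equation}
Taking $\theta=0$ gives the upper bound on $g$. The left side of \eqref{eq:phi} increases with $\Delta\cdot y$, so $g(0)\,\psi(zg(0)/\Delta_2)\le g(z)\le g(0)$. Thus $g$ is positive, and it is continuous at $0$. It is continuous on $(0,\infty)$ because $g(z)$ is nonincreasing and $zg(z)$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Write $\theta=\theta(\tau_T)$, $y=y(\theta)$, $m=m_T(w_T)$ and $b=e^{\rho q_1\theta_1}/m$. Since $Z_T\to\infty$ and $w_T$ is bounded, $\max_i\theta_i\to\infty$. The coordinates of $\theta$ are within a factor $v_1/v_n$ of one another, so they all tend to infinity. Therefore
\begin{equation}\label{eq:dj}
d_{j,T}/q_j=(1+o(1))\,W_je^{q_j\theta_j}/q_j=(1+o(1))\,m\,b\,y_j\qquad(j\in J).
\end{equation}
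Also $w_Te^{q_1\theta_1}=q_1Tb^{1/\rho}$, so
\[
\frac{d_{1,T}}{q_1T}=\frac{\Pi_1(q_1Tb^{1/\rho}-w_T)}{q_1T}=(1+o(1))\,b^{1/\rho}+o(1).
\]
From $Z_T/T\to1$ we obtain $b^{1/\rho}+z_T|y|\,b\to1$. Write $b=\kappa\,\psi(z_T|y|)$. By the definition of $\psi$, the quantity $b^{1/\rho}+z_T|y|\,b$ is a convex combination of $\kappa^{1/\rho}$ and $\kappa$. Hence $\kappa\to1$. Multiplying \eqref{eq:dj} by $\Delta_j$ and summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Almost surely $\cE_T$ holds for all large $T$. Lemma~\ref{lem:loss} is deterministic, so it applies with $w_T=W_1$. It gives
\[
L_T/T^\rho\ge(1-o(1))\,(q_1/W_1)^\rho\, g(z_T),
\]
and $g(z_T)\to g(0)\ge\Lambda$ by Lemma~\ref{lem:g}.

Under \textsc{B-rank}, $\rho q_1\theta_1(t)=\gamma t$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:B}
\Delta\cdot y(\theta(t))=(1+o(1))\,e^{-\gamma t}\Phi(t)\longrightarrow\Phi_\infty .
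\end{equation}
In particular $|y(\theta(t))|$ stays bounded. Lemma~\ref{lem:loss} now gives $L_T/T^\rho\to(q_1/W_1)^\rho\Phi_\infty$, and $\Phi_\infty=\Lambda$ in a generic market.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
For (a), put $f_T(w)=\E[L_T+T\mathbf 1_{\cE_T^c}\mid W_1=w]$. For (b), put $f_T(w)=\E[L_T\mathbf 1_{\cE_T}\mid W_1=w]$. Conditioning here means substituting $w$ for $W_1$. By \eqref{eq:azuma} and $L_T\le T/q_n$, in both cases
\begin{equation}\label{eq:int}
R_T=\frac1{\Gamma(A_1)}\int_0^\infty f_T(w)\,w^{A_1-1}e^{-w}\,dw+o(1).
\end{equation}
Write $p_T=f_T/m_T$.

\emph{Pointwise bound for (a).} Take a $z$-sequence. On $\cE_T$, Lemma~\ref{lem:loss} gives $L_T/m_T(w_T)\ge(1-o(1))g(z_T)$. Off $\cE_T$, we use $T/m_T(w_T)=1/z_T\ge g(z_T)$. The continuity of $g$ and Fatou's lemma give $\liminf p_T(w_T)\ge G(z)$.

\emph{Pointwise bound for (b).} Let $U_T$ be the $(T+1)$-th point of $\Pi_1$. Since $d_{1,T}\le T$, we have $e^{q_1\theta_1(\tau_T)}\le1+U_T/W_1$. The process $\Psi$ is nondecreasing and independent of $(W_1,U_T)$, so
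\[
\E[L_T^2\mid W_1=w]\le c\,\E(1+U_T/w)^{2\rho}\le c'\,(1+m_T(w))^2 .
\]
Along a $z$-sequence, $L_T/m_T(w_T)$ is therefore uniformly integrable, and so $\limsup p_T(w_T)\le\E h(z)$. We also obtain
\begin{equation}\label{eq:dom}
f_T(w)\le c''\min\{T,\,1+m_T(w)\}.
\end{equation}

\emph{Integration.} We rewrite \eqref{eq:int} in each regime. Part (a) then follows from Fatou's lemma, after discarding the omitted ranges of $w$. Part (b) follows from the reverse Fatou lemma. The dominating functions and error bounds below concern (b) and come from \eqref{eq:dom}.

If $A_1>\rho$, the integral equals
\[
(q_1T)^\rho\int_0^\infty p_T(w)\,w^{A_1-\rho-1}e^{-w}\,dw .
\]
Each fixed $w$ is a $0$-sequence, and $p_T(w)=O(1+w^\rho)$.

If $A_1=\rho$, the ranges $w>1$ and $w<T^{1-1/\rho}$ each contribute $O(T^\rho)$. On the remaining range, the substitution $w=T^{-u}$ gives
\[
(q_1T)^\rho\log T\int_0^{1/\rho-1}p_T(T^{-u})\,e^{-T^{-u}}\,du .
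\]
Each $u\in(0,1/\rho-1)$ defines a $0$-sequence, and the integrand is bounded.

If $A_1<\rho$, the range $w>1$ contributes $O(T^\rho)=o(r_\rho(T))$. On $w\le1$, substitute $w=w_T(z)=q_1T^{1-1/\rho}z^{-1/\rho}$, for which $m_T(w)=Tz$. This gives
\[
\frac{q_1^{A_1}}{\rho}\,r_\rho(T)\int_0^\infty p_T(w_T(z))\,e^{-w_T(z)}\,\mathbf 1_{\{w_T(z)\le1\}}\,z^{-A_1/\rho}\,dz .
\]
For each $z>0$, $w_T(z)$ is a $z$-sequence tending to $0$. The integrand is $O(\min\{1,1/z\}\,z^{-A_1/\rho})$, which is integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:g}, $0<G(z)=O(\min\{1,1/z\})$, so $0<K[G]<\infty$. Lemma~\ref{lem:transfer}(a), applied to an optimal policy for each horizon, gives the lower bound on $R_T^*$.

\emph{A matching control.} Fix a finite set $\cF\subset\cC$ containing $0$, and let $g_\cF(z)=\min_{\eta\in\cF}\phi(z,y(\eta))$. For horizon $T$, use the following three phases, with $x^*$ from Lemma~\ref{lem:growth}(b).
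\begin{enumerate}
\item Use $x^*$ until the time $t_0$ at which $d_1$ reaches $\lceil\sqrt T\rceil$. Put $\hat W_i=a_i(t_0)e^{-q_i\theta_i(t_0)}$ and $\hat z=m_T(\hat W_1)/T$. Define $\hat y$ as in \eqref{eq:g}, with $\hat W_j$ in place of $W_j$.
\item Choose $\eta\in\cF$ minimizing $\phi(\hat z,\hat y(\eta))$. Write $\eta=\ell x$ with $x\in P$, and use $x$ for $\ell$ units of time.
\item Use $x^*$ from then on.
\end{enumerate}
By Lemma~\ref{lem:embed}, the regret of this control is at least $R_T^*$. We check the two hypotheses of Lemma~\ref{lem:transfer}(b).

The second phase has bounded length. Hence $q_j\theta_j(t)\le\rho q_1\theta_1(t)+c$ for all $t$ and all $j\in J$, with $c$ depending on $\cF$ but not on $T$. The first hypothesis therefore holds with
\[
\Psi(s)=\sum_{j\in J}q_j^{-1}D_j\big((\rho q_1s+c)/q_j\big).
\]

For the second hypothesis, fix the randomness as in Lemma~\ref{lem:loss} and set $W_1=w_T$ for a $z$-sequence. Then $w_Te^{q_1v_1t_0}\sim\sqrt T$. It follows that $t_0\to\infty$, that $\hat W_1/w_T\to1$, that $\hat z\to z$, and that $\hat W_j\to W_j$ for $j\in J$. Since $\cF$ is finite and $\phi$ is continuous, the chosen $\eta$ satisfies $\phi(z,y(\eta))=g_\cF(z)+o(1)$.

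At the end of the second phase, $d_1=O(\sqrt T)$ and
\[
d_j=O(e^{\gamma t_0})=O\big(m_T(w_T)\,T^{-\rho/2}\big)=o(T)\qquad(j\in J).
\]
On $\cE_T$, for large $T$, the time $\tau_T$ thus falls in the third phase. So $\theta(\tau_T)=\eta+sx^*$ with $s\ge t_0$. By Lemma~\ref{lem:growth}(b), $y(\theta(\tau_T))=y^S(\eta)+o(1)$, where $y^S$ denotes $y$ with its coordinates outside $S$ set to zero. Now
\[
\phi(z,y)=\big(|y|\,\psi(z|y|)\big)\cdot\frac{\Delta\cdot y}{|y|}.
\]
The first factor increases with $|y|$. The second is a weighted mean of the $\Delta_j$, and the rivals outside $S$ have the largest $\Delta_j$. Therefore $\phi(z,y^S)\le\phi(z,y)$. By Lemma~\ref{lem:loss}, the second hypothesis holds with $h=g_\cF$. We conclude that
\[
\limsup R_T^*/r_\rho(T)\le K[\E g_\cF].
\]
Let $\cF$ increase to a countable dense subset of $\cC$. Then $g_\cF$ decreases to $g$. Since $0\in\cF$, \eqref{eq:phi} gives $g_\cF(z)\le\min\{\sum_JW_j/q_j,1/z\}$. By dominated convergence $K[\E g_\cF]\to K[G]$, which proves the asymptotic formula.

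\emph{The balanced ranking.} Under \textsc{B-rank} the order of the rivals depends only on their own purchases. The processes $\theta$ and $\Phi$ are therefore functions of $(D_j)_{j\in J}$ alone. The first hypothesis of Lemma~\ref{lem:transfer}(b) holds with $\Psi(s)=\Phi(s/v_1)$, by Lemma~\ref{lem:growth}(a). Along a $z$-sequence, $\tau_T\to\infty$ on $\cE_T$, as in the proof of Lemma~\ref{lem:loss}. That lemma, \eqref{eq:phi} and \eqref{eq:B} give the second hypothesis with $h(z)=\min\{\Phi_\infty,1/z\}$. Since $K[\E h]<\infty$, the regret is $O(r_\rho(T))$.

Suppose that the market is generic. By \eqref{eq:B}, $g(0)\le\Phi_\infty=\Lambda$, so $g(0)=\Lambda=h(0)$. The formula for $G(0)$ follows from independence and $\E W_j^{\omega_j}=\Gamma(A_j+\omega_j)/\Gamma(A_j)$. When $A_1\ge\rho$, the functional $K$ depends only on the value at $0$, so $K[\E h]=K[G]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:others}]
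The lower bound is in Theorem~\ref{thm:speed}. For the upper bound, we first show that under either policy there are almost surely finite $t_1$ and $c$ such that, for $t\ge t_1$,
\begin{equation}\label{eq:cond}
x_1=v_1,\qquad\text{and}\qquad a_i>c\,a_j\ \Longrightarrow\ x_i\le x_j\quad(i,j\in J).
\end{equation}

\emph{The empirical ranking.} Every product is tried infinitely often, so its empirical purchase rate tends to $q_i$. Product 1 is thus eventually first. With $c=\max_iA_i/\min_iA_i$, the inequality $a_i>ca_j$ implies $d_i>d_j$. This gives \eqref{eq:cond}.

\emph{The performance ranking.} Let $\lambda<q_1$ be the current maximal purchase probability. The chosen ranking also maximizes $\sum_lx_la_l(q_l-\lambda)$, whose maximum is $0$. Exchanging two products shows that
\begin{equation}\label{eq:sort}
a_i(q_i-\lambda)<a_j(q_j-\lambda)\ \Longrightarrow\ x_i\le x_j .
\end{equation}
We prove $a_i/a_1\to0$ for $i=n,n-1,\dots,2$ in turn. Suppose that $a_j/a_1\to0$ for all $j>i$. Then eventually
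\[
\sum_lx_la_l(q_l-q_i)\ge v_n\Delta_ia_1-v_1\sum_{j>i}a_j>0 .
\]
From then on $\lambda>q_i$, and \eqref{eq:sort} gives $x_i\le x_1$. Hence $\theta_i\le\theta_1+O(1)$, and $a_i/a_1\to0$ because $q_i<q_1$. This completes the induction.

It follows that $\lambda\to q_1$ and that eventually $x_1=v_1$. Eventually also $\Delta_2/2\le\lambda-q_j\le1$ for all $j\in J$. Then \eqref{eq:sort} gives \eqref{eq:cond} with $c=2/\Delta_2$.

\emph{Condition \eqref{eq:cond} suffices.} Fix a sample path and put $\xi_j(t)=q_j\theta_j(t)-\gamma t$. The difference $\log a_j(t)-q_j\theta_j(t)$ is bounded in $t$. So there is $\kappa>0$ such that, for $t\ge t_1$ and $i,j\in J$, the inequality $\xi_i-\xi_j\ge2\kappa$ implies $x_i\le x_j$. For $B\subseteq J$ let $H(B)=\sum_{j\in B}1/q_j$, and define
\[
M=\max_{j\in J}\xi_j(t_1)+\kappa H(J),\qquad F_B(t)=\sum_{j\in B}\frac{\xi_j(t)-M}{q_j}+\kappa H(B)^2,\qquad F=\max_{B\subseteq J}F_B .
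\]
Then $F(t_1)=F_\emptyset(t_1)=0$.

Let $B$ attain the maximum at a time $t\ge t_1$, and let $i\in B$ and $j\in J\setminus B$. The inequalities $F_B\ge F_{B\setminus\{i\}}$ and $F_B\ge F_{B\cup\{j\}}$ give
\[
\xi_i-M\ge-\kappa\big(2H(B)-1/q_i\big),\qquad \xi_j-M\le-\kappa\big(2H(B)+1/q_j\big).
\]
Hence $\xi_i-\xi_j\ge2\kappa$, and $B$ receives the $|B|$ smallest visibilities. The function $F$ is Lipschitz, and at almost every $t$ its derivative equals that of a maximizing $F_B$. This derivative is $0$ if $B$ is empty. Otherwise it is
\[
V_{|B|}-\gamma H(B)\le V_{|B|}-\gamma H_{|B|}\le0 .
\]
So $F(t)\le0$ for all $t\ge t_1$. Taking singletons gives $\xi_j\le M$, and thus $a_j(t)=O(e^{\gamma t})$ for $j\in J$.

Finally, $T\ge d_{1,T}\ge(1-o(1))W_1e^{q_1v_1(\tau_T-t_1)}$. Therefore $L_T=O(e^{\gamma\tau_T})=O(T^\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Under \textsc{Q-rank}, $\theta(t)=tv$. In the definitions of $m_T$, $\psi$, $y$, $\phi$, $g$, $G$ and $K$, replace $\rho$ by $\rho_Q$ and $\cC$ by the ray $\{tv:t\ge0\}$. Then $y_j(tv)=(W_j/q_j)e^{(q_jv_j-q_2v_2)t}$, so $\Delta\cdot y(tv)$ decreases to
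\[
g(0)=\sum_{j\in J:\ q_jv_j=q_2v_2}\Delta_jW_j/q_j>0 .
\]
The proofs of Lemmas~\ref{lem:g}--\ref{lem:transfer} use the particular value of $\rho$ only to show $g(0)\ge\Lambda$. Apart from that, they need only that the exponent lies in $(0,1)$, that $g(0)>0$, and that the exposure stays in the set over which the infimum is taken. They therefore apply here.

Lemma~\ref{lem:loss} gives $L_T/T^{\rho_Q}\to(q_1/W_1)^{\rho_Q}g(0)$ almost surely. Lemma~\ref{lem:transfer}(a) gives the lower bound on the regret. Lemma~\ref{lem:transfer}(b) gives the upper bound, with $\Psi(s)=\sum_{j\in J}D_j(v_js/v_1)/q_j$ and $h(z)=\min\{\sum_{j\in J}W_j/q_j,\,1/z\}$.
\end{proof}

\end{document}
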